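# Convergence of Layer-wise Fair Federated Learning Is Undecidable on Strongly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLF [13] builds its update by solving one minimum-norm problem per layer. We ask whether the losses and the initial model allow one to tell if it will reach the optimum. We prove that no algorithm can decide this, even for a fixed set of strongly convex quadratic losses with a common minimizer. We assume exact arithmetic and that all clients are online. The result holds for every number of layers $L\ge2$, every bound on the condition number above $(\sqrt L+1)/(\sqrt L-1)$, and all sufficiently small non-summable step sizes. It covers FedLF's fair-driven objective, its layer combination and its final rescaling. Without the rescaling, it is undecidable even whether the excess loss ever falls by one percent. Without both the rescaling and the fair-driven objective, the threshold on the condition number cannot be lowered.

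**Contents**

- A Theoretical Analysis and Proof
  - A.1 Analysis of the Layer-wise Direction
  - A.2 Convergence Analysis
  - A.3 Related Work and Difference
- B Limitation Analysis and Future Work

## A Theoretical Analysis and Proof

Section A.1 states the results and shows how to make the server's quadratic programs execute a computer program. Section A.2 draws the consequences for convergence and for its rate. Section A.3 compares them with earlier work.

### A.1 Analysis of the Layer-wise Direction

Let the model $\omega=(\omega_1,\dots,\omega_L)$ have $L$ layers, and let $F=(F_1,\dots,F_m)$ be the clients' losses. The fair-driven objective is $P(\omega)=-\cos(\vec1,F(\omega))$. Write $g_{i,l}$ and $g_{P,l}$ for the fragments of $\nabla F_i$ and $\nabla P$ in layer $l$. FedLF sets

$$d_l=-\arg\min\{\|g\|:\ g\in\operatorname{conv}(g_{1,l},\dots,g_{m,l},g_{P,l})\}.\tag{1}$$

If $d_l=0$, layer $l$ is combined with a neighbor and (1) is solved on the union. We say *without $P$* when $g_{P,l}$ is left out of (1).

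A point $p$ of a convex hull is its minimum-norm point if and only if

$$g\cdot p\ge\|p\|^2\quad\text{for every generator } g.\tag{2}$$

Hence a nonzero $d_l$ conflicts with no client. With $\bar g^t$ denoting the mean client gradient, we consider the two updates

$$\omega^{t+1}=\omega^t+\eta^t d^t,\tag{3}$$

$$\omega^{t+1}=\omega^t+\eta^t\,\frac{\|\bar g^t\|}{\|d^t\|}\,d^t.\tag{4}$$

The rate analysis in [13] concerns (3), while the implemented algorithm uses (4). All clients are online throughout.

We work in a very benign class. For $\rho<1$, let $\mathcal Q(L,\rho)$ consist of the federations with $L$ layers and losses

$$F_i(\omega)=\tfrac12\omega^TH_i\omega+F_i(0),\qquad H_i=H_i^T,\quad\|H_i-I\|\le\rho,\quad F_i(0)>0.$$

Every client wants the same model, $\omega=0$, and every condition number is at most $(1+\rho)/(1-\rho)$. We call $F_i(\omega)-F_i(0)$ the *excess loss*.

**Question.** *Given such a federation and an initial model, can one decide whether FedLF reaches the model that all clients want?*

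**[Previous tries].** With a single layer and without $P$, multiple gradient descent converges linearly on strongly convex losses [6, 7]. The appendix of [13] states the same for FedLF. Its argument uses one weight vector for the whole model, whereas (1) has one for each layer. Example 1 below contradicts the statement. One might hope to replace it with an exact test on the Hessians and the initial model. We show that no such test exists.

**[Results].** A *counter machine* has configurations $(q;n_1,\dots,n_r)$, with a label $q\in\{0,\dots,Q\}$ and counters $n_i\in\mathbb N$. One step replaces $q$ by $q'$ and $n_i$ by $n_i+\Delta_i\ge0$, where $\Delta_i\in\{-1,0,1\}$. Both $q'$ and $\Delta$ depend only on $q$ and on which counters are zero. Label $0$ means *halted*, and a halted configuration is its own successor.

There is a counter machine $\mathcal M$ for which it is undecidable, given $n$, whether $\mathcal M$ halts from $(1;n,0,\dots,0)$ [12]. Fix such a machine.

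**Theorem 1.** *Let $L\ge2$ and $1/\sqrt L<\rho<1$. There are a federation in $\mathcal Q(L,\rho)$ with rational coefficients and a computable sequence of rational models $\omega^0(n)$ with the following property. Run (3) from $\omega^0(n)$, with or without $P$, using any $\eta^t\in(0,1]$ with $\sum_t\eta^t=\infty$. Then no layers are ever combined, and $P$ and all the $F_i$ decrease strictly in every round. Moreover:*

1. *If $\mathcal M$ halts on $n$, then $\omega^t\to0$.*
2. *Otherwise, every client keeps more than 99% of its initial excess loss forever.*

**Theorem 2.** *Let $L\ge2$ and $1/\sqrt L<\rho<1$. There are a federation in $\mathcal Q(L,\rho)$ with rational coefficients and a computable sequence of rational models $\omega^0(n)$ with the following property. Run (4) from $\omega^0(n)$, with or without $P$, using any $\eta^t\in(0,0.1]$ with $\sum_t\eta^t=\infty$. Then no layers are ever combined, and:*

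1. *If $\mathcal M$ halts on $n$, then $\inf_t\|\omega^t\|>0$.*
2. *Otherwise, $\|\omega^t\|\le\frac32\exp\big(-\frac1{28}\sum_{s<t}\eta^s\big)\|\omega^0\|$.*

In each theorem the federation is fixed and only the initial model varies. So the set of rational initial models that lead to the optimum is undecidable.

**Remarks.** The condition on $\rho$ allows any bound on the condition number above $(\sqrt L+1)/(\sqrt L-1)$. This is about $5.83$ for two layers and $2.62$ for five, and it tends to $1$ with depth. The step sizes may be chosen adaptively.

**[Analysis].** The proofs must overcome three obstacles, and we treat each in one lemma.

1. Hessians are symmetric and well conditioned, while a program needs arbitrary matrices.
2. The step sizes are unknown, so the program cannot rely on timing.
3. The gradients are linear, so all branching must come from the server's problem (1).

**[Arbitrary matrices].** Consider two scalar layers and two clients with Hessians

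$$\tfrac12\begin{pmatrix}1&-1\\-1&3\end{pmatrix},\qquad\tfrac12\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$

At $\omega=(1,1)$ their gradients are $(0,1)$ and $(1,0)$, so each layer has a client that is indifferent to it. A minimum-norm rule favors short fragments. A tiny perturbation of the indifferent client can therefore take control of the layer.

**Lemma 1.** *Let $L\ge2$, $1/\sqrt L<\rho<1$ and $C\ge1$. Let $M_1,\dots,M_J$ be rational square matrices of equal size, and let $p(z)$ be the minimum-norm point of $\operatorname{conv}(M_1z,\dots,M_Jz)$. Put*

$$Z_C=\{z:\ \|z\|\le2,\ \ M_az\cdot p(z)\le C\,z\cdot p(z)\text{ for all }a\}.$$

*There are rationals $\delta\in(0,\frac14]$ and $\nu\in[\frac12,1]$, and a rational federation in $\mathcal Q(L,\rho)$ with $LJ+1$ clients, such that at $\omega=(z,\dots,z)$:*

1. *Each excess loss is a fixed positive multiple of $\|z\|^2$, $P$ is a function of $\|z\|^2$ with positive derivative, and $\bar g=\nu\omega$.*
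2. *If $z\in Z_C$, then (1) gives $d_l=-\delta p(z)$ in every layer, with or without $P$.*

Proof: Define the $L\times L$ matrix $E_i$ by $E_i\vec1=e_i$, $E_ie_i=\vec1/L$, and $E_i=0$ on $\{\vec1,e_i\}^\perp$. It is rational and symmetric. On the span of $\vec1$ and $e_i$ we have $E_i^2=I/L$, so $\|E_i\|=1/\sqrt L$.

For $i\le L$ and $a\le J$, with layer indices modulo $L$, take the clients

$$F_{i,a}(\omega)=1+\tfrac12\omega^T\big((I-E_i)\otimes I\big)\omega+\delta\,(\omega_i-\omega_{i+1})^TM_a\omega_i,$$

and add one more client, $F_0(\omega)=1+\frac1L+\frac12\|\omega\|^2$. For small $\delta$ this federation lies in $\mathcal Q(L,\rho)$.

At $\omega=(z,\dots,z)$, every fragment of $\nabla F_0$ is $z$. The fragments of $\nabla F_{i,a}$ are

$$\delta M_az\ \text{ in layer } i,\qquad z-\delta M_az\ \text{ in layer } i+1,\qquad z\ \text{ elsewhere}.\tag{5}$$

In any one layer, and for fixed $a$, their sum over $i$ is $(L-1)z$. This gives $\nu=(1+J(L-1))/(1+JL)$.

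Put $u=\|z\|^2/2$. Then $F_{i,a}=1+(L-1)u$ and $F_0=1+\frac1L+Lu$. The ratio $\theta=F_0/F_{i,a}$ exceeds $1$ and has positive derivative in $u$. With $m=LJ+1$,

$$P=-\frac{m-1+\theta}{\sqrt{m(m-1+\theta^2)}},\qquad\frac{dP}{d\theta}=\frac{(m-1)(\theta-1)}{\sqrt m\,(m-1+\theta^2)^{3/2}}>0.$$

This proves the first claim.

The clients $(i,a)$ have equal losses, so their gradients enter $\nabla P$ with equal coefficients. By (5), $g_{P,l}=\pi z$ with a scalar $\pi$ that does not depend on $l$. Differentiating along the diagonal gives $\pi=\frac1L\,dP/du$. Thus $\pi\ge\pi_0>0$ for $\|z\|\le2$, where $\pi_0$ does not depend on $\delta$.

Shrink $\delta$ so that $\delta C\le\min(\frac14,\pi_0)$. Let $z\in Z_C$ and $p=p(z)$. In layer $l$, the point $\delta p$ lies in the hull of the fragments $\delta M_az$ and satisfies (2) for them. Also $\|p\|^2\le M_az\cdot p\le C\,z\cdot p$. Each remaining generator $g$ is one of $z$, $z-\delta M_az$ and $\pi z$, so

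$$g\cdot p\ge\min(\tfrac34,\pi_0)\,z\cdot p\ge\delta C\,z\cdot p\ge\delta\|p\|^2.$$

By (2), $\delta p$ is the minimum-norm point. Q.E.D.

As long as $z^t\in Z_C$ and $p(z^t)\neq0$, no layers are combined, all layers stay equal, and FedLF reduces to

$$z^{t+1}=z^t-\alpha_t\,p(z^t),\qquad\alpha_t=\begin{cases}\delta\eta^t&\text{under (3)},\\ \nu\eta^t\|z^t\|/\|p(z^t)\|&\text{under (4)}.\end{cases}\tag{6}$$

**Example 1.** Let $z=(\xi,v)\in\mathbb C\times\mathbb R=\mathbb R^3$ and $V=(\mathrm i\xi,v)$. Take the six linear maps $z\mapsto z\pm2e_j\times V$. Their hull is $\{z+\tau\times V:\|\tau\|_1\le2\}$, which lies in the plane $z+V^\perp$. The vector $\tau=z\times V/\|z\|^2$ has $\|\tau\|_1\le\sqrt3$ and gives the minimum-norm point of that plane. Hence $p(z)=v^2V/\|z\|^2$ and $M_az\cdot p=z\cdot p=\|p\|^2$.

Start at $\xi=v=1$ and use (3) with $\eta^t\in(0,1]$ and $\sum\eta^t=\infty$. The norm of $z$ decreases, so Lemma 1 applies with $C=1$. With $\epsilon_t=\alpha_t(v^t)^2/\|z^t\|^2\le\frac14$, we get

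$$\xi^{t+1}=(1-\mathrm i\epsilon_t)\xi^t,\qquad v^{t+1}=(1-\epsilon_t)v^t.$$

If $v^t$ had a positive limit, then $\sum\epsilon_t=\infty$, which is a contradiction. So $v^t\to0$, and this forces $\sum\epsilon_t=\infty$. Since $|\xi^t|$ increases, we also have $\epsilon_t\to0$. The iterates therefore accumulate on a whole circle. No point of that circle is Pareto stationary, because $-\omega$ is a strict descent direction there for $P$ and for every $F_i$. For $L=2$, the example has six parameters and thirteen clients.

**[Unknown step sizes].** Write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. We call $y:\mathbb R^k\to\mathbb R^k$ *triangular* if

$$y_j(x)=\max_{a\in\{1,2\}}\big(\beta_{j,a}(x)+c_{j,a}\cdot y(x)\big),\tag{7}$$

where $\beta_{j,a}$ is a rational affine function and $c_{j,a}$ is a rational vector supported on the coordinates before $j$.

**Lemma 2.** *There are a triangular map $y$, an integer $R$, a distinguished coordinate $\sigma$ of $x$, and a computable sequence of rational points $x^0(n)$ with the following property. For every $n$ and all $h_t\in[0,1]$, the sequence*

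$$x^{t+1}=x^t+h_t\big(x^t-y(x^t)\big)\tag{8}$$

*started at $x^0(n)$ satisfies:*

1. *$\|x^t\|\le R$, $\|y(x^t)\|\le R$, and $\sigma^t$ is nondecreasing in $[0,1]$.*
2. *If $\mathcal M$ does not halt on $n$, then $\sigma^t=0$ for all $t$.*
3. *If $\mathcal M$ halts on $n$ and $\sum h_t=\infty$, then $\sigma^t\to1$.*

Proof: We first build a velocity field $f$ for the iteration $x\mapsto x+h_tf(x)$, and then bring it into the form (8).

*Codes.* Call $X=(X_0,X_1,\dots,X_r,X_*)$ a *code* of $(q;n_1,\dots,n_r)$ if

$$X_*>0,\qquad|X_0-q|\le\tfrac14,\qquad|2^{n_i}X_i-1|+2^{n_i}X_*\le\tfrac14\quad(1\le i\le r).$$

In a code, $X_i\in[\frac34,\frac54]$ if $n_i=0$, and $X_i\in[0,\frac58]$ otherwise. So the codes lie in finitely many bounded rational boxes $B$, one for each label and zero pattern. Distinct boxes are at sup-distance at least $\frac18$.

On the box $B$, let

$$\Phi_B(X)=(q',2^{-\Delta_1}X_1,\dots,2^{-\Delta_r}X_r,X_*/8),$$

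where $q'$ and $\Delta$ describe the step of $\mathcal M$. Let $\operatorname{clip}(v,G)=\max(-G,\min(v,G))$, applied coordinatewise. For a large integer $G$, the bounded map

$$\Phi(X)=\sum_B\operatorname{clip}\big(\Phi_B(X),\ G\,(1-8\operatorname{dist}_\infty(X,B))^+\big)$$

agrees with $\Phi_B$ on each $B$. Define the completion signal

$$S(X,Y)=\big(X_*/16-\|Y-\Phi(X)\|_\infty\big)^+.$$

If $S(X,Y)>0$, then $0<X_*/16<Y_*<3X_*/16$. This has two consequences.

(i) $S(X,Y)$ and $S(Y,X)$ are never both positive.

(ii) If $X$ is a code and $S(X,Y)>0$, then $Y$ is a code of the successor configuration. Indeed, $|Y_0-q'|\le\frac14$, and for $n_i'=n_i+\Delta_i$,

$$|2^{n_i'}Y_i-1|+2^{n_i'}Y_*\le|2^{n_i}X_i-1|+2^{n_i+1}\big(\tfrac1{16}+\tfrac3{16}\big)X_*\le\tfrac14.$$

*Dynamics.* The state is $(X,Y,b,\sigma)$, and its velocities are

$$\begin{aligned}f_Y&=\operatorname{clip}(\Phi(X)-Y,\ b^-),\\ f_X&=\operatorname{clip}(\Phi(Y)-X,\ b^+),\\ f_b&=\min(S(X,Y),1-b)-\min(S(Y,X),1+b),\\ f_\sigma&=\min\big((\tfrac12-X_0)^+,\,1-\sigma\big).\end{aligned}$$

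Start with $X=Y=(1,2^{-n},1,\dots,1,2^{-n-2})$, $b=-1$ and $\sigma=0$. Because $h_t\le1$, the variable $b$ stays in $[-1,1]$, and $\sigma$ is nondecreasing in $[0,1]$. Each coordinate of $X$ and $Y$ moves toward its target without passing it. The state is therefore bounded, uniformly in $n$.

Suppose that at some time $b<0$ and $X$ is a code. Consider the phase that runs until $b$ first becomes positive. During this phase $X$ is frozen, so $\|Y-\Phi(X)\|_\infty$ does not increase and $S(X,Y)$ does not decrease.

The variable $b$ can rise only when $S(X,Y)>0$. So if the phase ends, (ii) shows that $Y$ is then a code of the successor configuration.

If $\sum h_t=\infty$, the phase does end. While $S(X,Y)=0$, the value $b^-$ is at least its positive starting value. If this lasted forever, $Y$ would tend to $\Phi(X)$, which would make $S(X,Y)$ positive. Once $S(X,Y)$ is positive, (i) shows that $b$ rises at a speed bounded away from zero until it becomes positive.

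The next phase is the same, with $(X,Y,b)$ replaced by $(Y,X,-b)$. By induction, the frozen registers of successive phases are codes of the successive configurations of $\mathcal M$.

If $\mathcal M$ does not halt, $X_0$ only ever moves toward labels that are at least $1$. So $X_0\ge1$ and $\sigma=0$ throughout. If $\mathcal M$ halts and $\sum h_t=\infty$, then $X$ eventually codes a halted configuration. From then on $X_0\le\frac14$, and so $\sigma\to1$.

*Triangular form.* The field $f$ is built from rational affine maps and binary maxima. List the values of these maxima in order of evaluation as $\gamma_1,\gamma_2,\dots$. For each of them add a coordinate $w_j$, starting at $0$, with velocity $-w_j-\gamma_j$. These coordinates stay bounded and do not affect the others.

Order the new coordinates first, and put $y(x)=x-f(x)$. The component of $y$ belonging to $w_j$ is $2w_j+\gamma_j$. Hence each $\gamma_j$ is affine in $x$ and $y_j$, and substitution gives (7). The components belonging to the original coordinates are affine in $x$ and the $\gamma_j$, so they have the form (7) as well. Q.E.D.

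**[Branching].** Let $A$ and $N_a$ be linear maps. Say that $p$ is *certified at $z$ with budget $\Theta$* if there are $\tau_a\ge0$ with

$$p=Az+\sum_a\tau_aN_az,\qquad\sum_a\tau_a\le\Theta,\qquad N_az\cdot p\ge0,\qquad\tau_a\,(N_az\cdot p)=0.\tag{9}$$

Then $p$ lies in the hull of $Az$ and the points $(A+\Theta N_a)z$, and $Az\cdot p=\|p\|^2$. By (2), $p$ is the minimum-norm point of that hull. Certificates for disjoint blocks of coordinates can be joined, and their budgets add.

Take $y$ and $R$ from Lemma 2, and let $\bar c=\max_{j,a}\|c_{j,a}\|_\infty$. Define $K\in\mathbb R^k$ by the backward recursion

$$K_j=2R+2\bar c\sum_{i>j}K_i.$$

Fix a rational $\varepsilon>0$ with $\varepsilon R\le\frac14$ and $\varepsilon^2R\|K\|\le\frac14$.

We store $x$ in a *machine block* $z_M=\zeta\,(1,\varepsilon x)\in\mathbb R^{1+k}$, where $\zeta>0$. For a parameter $\chi\in\{0,2\}$, define

$$\begin{aligned}A_Mz_M&=\zeta\,(1-\chi\sigma,\ -\varepsilon K),\\ N_0z_M&=\zeta\,(1,\ 0),\\ N_{j,a}z_M&=\zeta\,(-\varepsilon\beta_{j,a}(x),\ e_j-c_{j,a}).\end{aligned}$$

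Each right side is $\zeta$ times an affine function of $x$. So these are rational linear maps of $z_M$.

**Lemma 3.** *Suppose that $\|x\|\le R$, $\|y(x)\|\le R$ and $\sigma\in[0,1]$. Put*

$$V=(1,\varepsilon y(x)),\qquad\phi=\frac{1-\chi\sigma-\varepsilon^2K\cdot y(x)}{\|V\|^2}.$$

*Then $p_M=\zeta\phi^+V$ is certified at $z_M$ with budget $\Theta_0=2+2\varepsilon\sum_jK_j$. Moreover:*

1. *$|\phi|\le\frac54$. If $\chi\sigma=0$ then $\phi\ge\frac12$, and if $\chi\sigma\ge\frac54$ then $\phi\le0$.*
2. *$\|z_M\|^2\le\frac{17}{16}\zeta^2$, $\ \|p_M\|\le2\zeta\phi^+$, and $z_M\cdot p_M\ge\frac12\zeta^2\phi^+$.*

Proof: The two numbered claims follow directly from the choice of $\varepsilon$.

By (7),

$$N_{j,a}z_M\cdot V=\zeta\varepsilon\,\big(y_j-\beta_{j,a}(x)-c_{j,a}\cdot y\big)\ge0,$$

with equality for some $a=a(j)$. Also $N_0z_M\cdot V=\zeta>0$. By triangularity, $N_0z_M$ and the vectors $N_{j,a(j)}z_M$ form a basis of $\mathbb R^{1+k}$. So we can write

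$$p_M-A_Mz_M=\tau_0N_0z_M+\sum_j\tau_jN_{j,a(j)}z_M.$$

Taking the inner product with $V$ gives $\tau_0=\phi^-\|V\|^2\in[0,2]$. In particular, $\tau_0>0$ only if $p_M=0$. The last $k$ coordinates give

$$\tau_j=\varepsilon K_j+\varepsilon\phi^+y_j+\sum_{i>j}\tau_i\,(c_{i,a(i)})_j.$$

Suppose that $0\le\tau_i\le2\varepsilon K_i$ for all $i>j$. Then

$$|\tau_j-\varepsilon K_j|\le2\varepsilon R+2\varepsilon\bar c\sum_{i>j}K_i=\varepsilon K_j.$$

By downward induction, $0\le\tau_j\le2\varepsilon K_j$ for all $j$. All conditions in (9) now hold. Q.E.D.

If $\alpha\ge0$ and $\alpha\phi^+\le\frac12$, then $z_M-\alpha p_M=\zeta'(1,\varepsilon x')$, where

$$h=\frac{\alpha\phi^+}{1-\alpha\phi^+}\in[0,1],\qquad\zeta'=(1-\alpha\phi^+)\zeta=\frac{\zeta}{1+h},\qquad x'=x+h\,(x-y(x)).\tag{10}$$

Thus one round shrinks $\zeta$ and performs exactly one step of (8).

### A.2 Convergence Analysis

We prove the two theorems first and then turn to rates.

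#### A.2.1 Convergence of FedLF

In each part we attach two more coordinates to the machine block. In Part 1, halting releases coordinates that were frozen. In Part 2, halting freezes the machine block.

**[Part 1]. Proof of Theorem 1.** Take $\chi=0$, so that $\frac12\le\phi\le\frac54$. Consider states $z=(z_M,z_G)$ in which $x$ satisfies the hypotheses of Lemma 3 and

$$z_G=v\,(1,s),\qquad0\le s\le1,\qquad0<\zeta\le v\le1.\tag{11}$$

For the second block, use the linear maps

$$A_Gz=\tfrac14\,(vs+\zeta\sigma,\ 0),\qquad N_\pm z=\pm v\,(1-2s,\ 1).$$

The vector $W=(1,2s-1)$ is orthogonal to $N_\pm z$. The projection of $A_Gz$ onto $W$ is

$$p_G=v\psi W,\qquad\psi=\frac{s+\sigma\zeta/v}{4\|W\|^2},\qquad\frac s8\le\psi\le\frac12.$$

The difference $p_G-A_Gz$ is a nonnegative multiple of $N_+z$ or of $N_-z$. Its coefficient is at most $\|A_Gz\|/v\le\frac12$. So $p=(p_M,p_G)$ is certified with budget $\Theta=\Theta_0+1$.

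Let the matrices $M_a$ be $A=(A_M,A_G)$ together with all $A+\Theta N$. Here $N$ ranges over $N_0$, the $N_{j,a}$ and $N_\pm$, each extended by zero to the other block. Then $p(z)=(p_M,p_G)$, and $p(z)\ne0$ because $\phi\ge\frac12$.

We next check the hypothesis of Lemma 1. On these states $\|z\|\le2$. Since $1-s+2s^2\ge\frac12$,

$$z\cdot p\ge\tfrac12(\zeta^2\phi+v^2\psi).$$

The two blocks of $M_az$ have norms $O(\zeta)$ and $O(v)$, with uniform constants. The two blocks of $p$ have norms at most $2\zeta\phi$ and $2v\psi$. Hence all these states lie in $Z_C$ for one constant $C$. Take the federation that Lemma 1 gives for these matrices and this $C$.

Start at $\zeta=\frac1{20}$, $x=x^0(n)$, $v=1$ and $s=0$. In (6) we have $\alpha_t=\delta\eta^t\le\frac14$. So the machine block follows (10), with $h_t\ge\alpha_t/2$ and therefore $\sum h_t=\infty$. The second block follows

$$v'=(1-\alpha_t\psi)\,v,\qquad s'=s+\frac{\alpha_t\psi}{1-\alpha_t\psi}\,(1-s).$$

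Since $\psi\le\frac12\le\phi$, the conditions (11) are preserved. Together with Lemma 2, this shows by induction that the formulas hold in every round. In particular, no layers are combined.

By (2) and the descent lemma, every client's loss falls in round $t$ by at least

$$\eta^t\Big(1-\frac{(1+\rho)\eta^t}{2}\Big)\|d^t\|^2>0.$$

By the first claim of Lemma 1, $\|z\|$ and $P$ then decrease strictly as well.

If $\mathcal M$ does not halt, then $\sigma^t=0$ for all $t$. So $s$ and $\psi$ remain zero, and $v$ remains $1$. Thus $\|z^t\|^2\ge1$, while $\|z^0\|^2<1.003$. The excess losses are proportional to $\|z\|^2$, which proves the second claim.

If $\mathcal M$ halts, then $\sigma^t>0$ in some round. In the next round $s$ has a value $s_0>0$, and it never decreases afterward. From then on $\psi\ge s_0/8$, so $v^t\to0$. Since $\zeta\le v$, we get $z^t\to0$. Q.E.D.

**[Part 2]. Proof of Theorem 2.** Take $\chi=2$. Consider states $z=(z_M,\xi)$, with $\xi\in\mathbb C=\mathbb R^2$, in which $x$ satisfies the hypotheses of Lemma 3 and

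$$0<|\xi|\le\zeta\le1.\tag{12}$$

For the second block, use $A_Gz=4(1+\mathrm i)\xi$ and no maps $N$. Form the matrices $M_a$ as in Part 1. Then

$$p(z)=\big(\zeta\phi^+V,\ 4(1+\mathrm i)\xi\big)\ne0.$$

We have $\zeta\le\|z\|\le\frac32\zeta$ and $\|p\|\le7\zeta$. Also

$$z\cdot p\ge\tfrac12\zeta^2\phi^++4|\xi|^2,\qquad M_az\cdot p\le O(\zeta^2\phi^+)+32|\xi|^2.$$

So these states again lie in one set $Z_C$, and Lemma 1 supplies the federation.

Start at $\zeta=\xi=1$ and $x=x^0(n)$. By (6), each step has length

$$\alpha_t\|p\|=\nu\eta^t\|z\|\le0.15\,\zeta.$$

Thus $\alpha_t\phi^+\le0.15$, and the machine block follows (10).

We check that (12) is preserved. The new value $\xi'=(1-4\alpha_t(1+\mathrm i))\xi$ is nonzero, because $\alpha_t$ is real. For the upper bound there are two cases.

- If $|\xi|\le\zeta/2$, then $|\xi'|\le0.65\,\zeta\le0.85\,\zeta\le\zeta'$.
- If $|\xi|>\zeta/2$, then the bound on the step length gives $\alpha_t\le\frac18$. Hence
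$$|1-4\alpha_t(1+\mathrm i)|^2=1-8\alpha_t+32\alpha_t^2\le(1-2\alpha_t)^2\le(1-\alpha_t\phi^+)^2,$$
and again $|\xi'|\le\zeta'$.

By induction the formulas hold in every round, and no layers are combined.

If $\mathcal M$ does not halt, then $\sigma^t=0$ and $\phi\ge\frac12$ throughout. Since $\alpha_t\ge\eta^t/14$, we get $\zeta^{t+1}\le(1-\eta^t/28)\,\zeta^t$. This proves the second claim.

Now let $\mathcal M$ halt, and suppose that $\sum h_t=\infty$. By Lemma 2, $\sigma^t\ge\frac58$ for all large $t$. Then $\phi\le0$, and so $h_t=0$ for all large $t$, which is a contradiction. Hence $\sum h_t<\infty$, and

$$\|z^t\|\ge\zeta^t=\prod_{s<t}(1+h_s)^{-1}$$

is bounded away from zero. Q.E.D.

#### A.2.2 Convergence Rate

Part 1 shows that even the convergent runs have no computable rate. Part 2 shows that the threshold $1/\sqrt L$ in Theorem 1 cannot be lowered for the rule without $P$.

**[Part 1]. Corollary 3.** *Take the federation of Theorem 1 and run (3) with $\eta^t=1$. There is no computable function $T$ such that every run from $\omega^0(n)$ that converges to $0$ has shed at least 1% of its excess loss by round $T(n)$.*

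Proof: The iterates are rational, and the formulas in the proof of Theorem 1 compute them exactly. Given such a $T$, run $T(n)$ rounds and test whether the excess loss has fallen by 1%. By Theorem 1, this decides whether $\mathcal M$ halts on $n$. Q.E.D.

**[Part 2]. Proposition 4.** *Let $L\ge1$ and $\rho<1/\sqrt L$. On any federation in $\mathcal Q(L,\rho)$, run (3) without $P$ and with $\eta^t\in(0,1]$. Whether or not layers are combined,*

$$\|\omega^{t+1}\|\le\big(1-\eta^t(1-\rho\sqrt L)\big)\|\omega^t\|.$$

Proof: In each layer, $-d_l-\omega_l$ is a convex combination of fragments of the vectors $(H_i-I)\omega$. Its norm is therefore at most $\rho\|\omega\|$. Summing squares over the layers gives $\|d+\omega\|\le\rho\sqrt L\,\|\omega\|$. Now apply the triangle inequality to $\omega+\eta d=(1-\eta)\omega+\eta(d+\omega)$. Q.E.D.

The case $L=1$ isolates the cause of Theorem 1. On the very same federation, without $P$ and with $\eta^t=1$, the model-level rule contracts by a factor $\rho$ in every round. It is the choice of separate weights for each layer that makes convergence undecidable.

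### A.3 Related Work and Difference

**[FedLF].** Pan et al. [13] introduced the rule (1) and showed that its nonzero directions avoid conflicts in every layer. All our runs have that property. Steps $\eta^t\le1$ in (3) also satisfy the step-size bound in their appendix. Example 1 and Theorem 1 show that these two facts do not imply convergence to a Pareto stationary point. The layer-wise direction can tend to zero elsewhere, without any layer's direction ever being exactly zero.

**[Block-wise descent].** Hu and Yu [9] run multiple gradient descent on a partition of the variables and study the resulting notions of stationarity. That an unsuitable partition creates spurious stationary points is known from their work. CRAFT [14] is a recent layer-wise conflict-free method, whose stationarity bound assumes feasible alignment constraints and bounded updates. We know of no earlier undecidability result for multiple gradient descent. Our theorems go beyond the existence of bad runs, since they exclude every computable criterion that separates the good runs from the bad ones. The square-root loss in Proposition 4 is the familiar one from coordinate-wise robust aggregation; see [11].

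**[Computation by learning dynamics].** Online gradient descent can encode polynomial-space computations [4], and replicator dynamics in matrix games is Turing complete [1]. Stability of saturated linear systems is undecidable [2]. Theorem 1 concerns a much more rigid setting. The losses are fixed, well-conditioned quadratics with one common minimizer, all of them decrease in every round, and the outcome does not depend on the step-size schedule.

**[Techniques].** Several ingredients are borrowed.

- Simulating a machine by a piecewise affine map on a bounded set is standard [10].
- Updating two copies of a configuration in alternation is Branicky's idea [3]. Lemma 2 replaces the usual clock by a completion signal with a shrinking tolerance.
- Continuous piecewise affine maps are known to arise from parametric linear programs [8]. Lemma 3 is a homogeneous minimum-norm form of this fact.
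- Example 1 was suggested by the horizontal gradient trajectories of Dinh, Kurdyka and Orro [5], which can accumulate on a closed curve.

Lemma 1 is the step that lets such constructions live inside a convex federation.

## B Limitation Analysis and Future Work

(1) These are worst-case results in exact arithmetic. The initial models have equal layers, and the layer width is fixed but not optimized. We make no claim about typical initial models or noisy gradients. In Theorem 2, the distance at which a failing run stays from the optimum depends on $n$.

(2) We combine layers only when a layer's direction is exactly zero, as specified in [13]. A server that combines layers whenever the direction is merely short falls outside our theorems. So do absent clients and summable step-size schedules, including the geometric decay used in the experiments of [13].

(3) We have not settled the boundary case $\rho=1/\sqrt L$. Proposition 4 does not extend to the rule with $P$, because $\nabla P=0$ wherever all losses are equal, and the update then stops. Whether convergence with $P$ is decidable below the threshold remains open.
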